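# Rescale and Slide: A Short Proof of the Stability of Persistence Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** A persistence image (PI) summarizes a persistence diagram (PD) by placing a weighted Gaussian at each point and integrating the sum over a grid. Adams et al. proved that this map is Lipschitz for the 1-Wasserstein distance, with a constant independent of the grid and of the number of points. We give a short geometric proof of their theorem with the same constant. Their analysis of error functions is replaced by the fact that sliding an interval a distance $r$ changes it by a set of length at most $2r$. Their bounds for general distributions come out of the same argument, with $\sqrt{10}$ lowered to $\sqrt5$. The Gaussian is never differentiated, and the proof extends to unimodal distributions that need not be continuous. Two examples show that neither coefficient in the Gaussian bound can be reduced.

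**Keywords:** topological data analysis, persistence images, stability, Wasserstein distance, Cavalieri's principle

## 1 Introduction

Persistent homology records the shape of a data set in a *persistence diagram* (PD), a multiset of points in the plane. Most learning algorithms expect vectors, and the *persistence image* (PI) of Adams et al. (2017) is a standard way to supply them. A diagram is first smoothed into a *persistence surface*, which is then integrated over pixels.

The main theorem about this construction says that it is stable. For Gaussians of variance $\sigma^2$ and a weighting function $f$, the surfaces of two diagrams $B$ and $B'$ differ in the $L^1$ norm by at most
$$\left(\sqrt5\,|\nabla f|+\sqrt{\frac{10}{\pi}}\,\frac{\|f\|_\infty}{\sigma}\right)W_1(B,B'),$$
and so do their images, at every resolution. The original proof goes through an exact formula for the distance between two Gaussians with different centers and different weights. That formula carries much more information than the theorem uses, which suggests the following problem.

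**Problem Statement:** Find a proof of stability that

(i) recovers all four stability theorems of Adams et al., with constants at least as good,

(ii) uses no special functions and no formula for the distance between two Gaussians, and

(iii) shows which property of the Gaussian accounts for the constant.

Our solution turns one weighted Gaussian into another by two moves. We first *rescale* it, which costs exactly the change in weight. We then *slide* it, which costs at most twice the distance traveled times the area of the shadow cast by the solid under its graph. For a Gaussian of weight one this shadow has area $1/(\sigma\sqrt{2\pi})$. The two moves give the two terms of the constant.

We discuss earlier arguments in §2 and fix notation in §3 and §4. The complete proof is in §5. In §6, on which the proof does not depend, we treat other distributions and show that the coefficients are sharp.

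## 2 Related Work

Adams et al. (2017) prove four stability theorems, and our Theorems 1–4 are numbered as in the arXiv version of their paper. For the Gaussian case they locate the point where two weighted one-dimensional Gaussians cross and evaluate four integrals. This expresses the $L^1$ distance as a combination $F$ of error functions whose arguments involve the logarithm of the ratio of the weights. They bound $F'$ by appealing to the real roots of $F''$, and a further lemma passes to two dimensions. None of these steps is needed here. We do keep the product decomposition in their Lemma 1, which they use only for the supremum norm, and their passage from surfaces to pixels.

Summing a one-point estimate over a matching is a standard device, used for instance by Reininghaus et al. (2015). Divol and Polonik (2019) and Skraba and Turner (2020) develop it for linear representations with values in a Banach space. Their results have the advantage of generality, but to obtain the constant above from them one must still supply the estimate for a single Gaussian. Our Lemma 1 is an instance of this device, and we include its proof.

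The inequality for two unweighted Gaussians in our Lemma 2 is also known. In topological data analysis, Bendich et al. (2020, §4) give the equivalent Lipschitz bound for the Gaussian smoothing of a bounded function, and they treat triangular and Epanechnikov kernels as well. There are two familiar derivations. One finds the half-plane on which one density dominates, expresses the distance through the normal distribution function, and estimates that function. The other differentiates the density, integrates along a segment as in Brezis (2011, Proposition 9.3), and computes an absolute moment. Either could be combined with Lemma 1 and would already shorten the original proof, though we have not seen this written down. The slicing argument below omits these remaining computations. The only integral it needs is the total mass of a normal density.

The idea of that argument comes from convex geometry. There, the rate at which a body loses overlap with its translates is known to be the area of its projection (Matheron, 1975). Galerne (2011) extends this formula to measurable sets, and Schymura (2010) gives related bounds for symmetric differences. Our contribution is to apply the idea to the solid under a density, and to show that nothing more is needed for the stability of PIs.

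## 3 Background on Persistence Diagrams

A PD consists of a finite multiset of points $(x,y)\in\mathbb R^2$ with $x<y$, together with infinitely many copies of each point of the diagonal. Finiteness is also assumed in the proofs of Adams et al. The *1-Wasserstein distance* is
$$W_1(B,B')=\inf_{\gamma}\sum_{w\in B}\|w-\gamma(w)\|_\infty,$$
where the infimum is over bijections $\gamma\colon B\to B'$.

The map $T(x,y)=(x,y-x)$ converts birth and death to birth and persistence. The coordinates of $Tw$ are at most $\|w\|_\infty$ and $2\|w\|_\infty$ in absolute value, so
$$\|Tw\|_2\le\sqrt5\,\|w\|_\infty. \tag{1}$$

## 4 Persistence Surfaces and Images

For $h\colon\mathbb R^2\to\mathbb R$, let $|\nabla h|$ be the least constant such that
$$|h(u)-h(v)|\le|\nabla h|\,\|u-v\|_2\qquad\text{for all }u,v\in\mathbb R^2.$$
Adams et al. assume (piecewise) differentiability and use this symbol for $\sup_z\|\nabla h(z)\|_2$. That number satisfies the same inequality by the mean value theorem, so our statements include theirs.

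The construction has three ingredients.

**The distribution.** Let $\phi$ be a probability density on $\mathbb R^2$, with translates $\phi_u(z)=\phi(z-u)$. In the Gaussian case these are
$$g_u(z)=\frac1{2\pi\sigma^2}\,e^{-\|z-u\|_2^2/2\sigma^2}.$$

**The weighting function.** Let $f\colon\mathbb R^2\to[0,\infty)$ vanish on the horizontal axis. We take $\|f\|_\infty$ and $|\nabla f|$ to be finite, since the bounds are vacuous otherwise.

**The grid.** Choose $n$ non-overlapping boxes in the plane, called pixels.

**Definition 1** (Adams et al., 2017). The *persistence surface* $\rho_B$ and the *persistence image* $I(\rho_B)\in\mathbb R^n$ of a diagram $B$ are given by
$$\rho_B=\sum_{u\in T(B)}f(u)\,\phi_u,\qquad I(\rho_B)_p=\int_p\rho_B\quad\text{for each pixel }p.$$

## 5 Proof of Stability

In §5.1 we separate rescaling from sliding, which is all that the bounds for general distributions require. In §5.2 we estimate the cost of sliding a Gaussian.

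### 5.1 General distributions

**Lemma 1.** *Let $q\in\{1,\infty\}$, and suppose that $\|\phi_u-\phi_v\|_q\le K\|u-v\|_2$ for all $u,v\in\mathbb R^2$. Then any two PDs satisfy*
$$\|\rho_B-\rho_{B'}\|_q\le\sqrt5\,\bigl(\|\phi\|_q|\nabla f|+K\|f\|_\infty\bigr)\,W_1(B,B').$$

**Proof.** Put $C=\|\phi\|_q|\nabla f|+K\|f\|_\infty$. The function
$$f(u)\phi_u-f(v)\phi_v=\underbrace{\bigl(f(u)-f(v)\bigr)\phi_u}_{\text{rescale}}+\underbrace{f(v)\bigl(\phi_u-\phi_v\bigr)}_{\text{slide}} \tag{2}$$
has norm at most $C\|u-v\|_2$. Given a bijection $\gamma\colon B\to B'$, sum (2) over the finitely many pairs $(u,v)=(Tw,T\gamma(w))$ for which $w$ or $\gamma(w)$ is off the diagonal. Diagonal points have weight zero, so the sum is $\rho_B-\rho_{B'}$. By (1), its norm is at most $\sqrt5\,C\sum_w\|w-\gamma(w)\|_\infty$. Now take the infimum over $\gamma$. ∎

**Theorem 1.** *Let $\phi$ be bounded and Lipschitz, and put $C_\infty=\sqrt5\,\bigl(\|\phi\|_\infty|\nabla f|+|\nabla\phi|\,\|f\|_\infty\bigr)$. Then any two PDs satisfy*
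$$\|\rho_B-\rho_{B'}\|_\infty\le C_\infty W_1(B,B').$$

**Proof.** Since $|\phi(z-u)-\phi(z-v)|\le|\nabla\phi|\,\|u-v\|_2$, Lemma 1 applies with $q=\infty$ and $K=|\nabla\phi|$. ∎

**Theorem 2.** *In the setting of Theorem 1, let $A$ be the largest area of a pixel and $A'$ the sum of their areas. Then*
$$\begin{aligned}
\|I(\rho_B)-I(\rho_{B'})\|_\infty&\le A\,C_\infty W_1(B,B'),\\
\|I(\rho_B)-I(\rho_{B'})\|_1&\le A'\,C_\infty W_1(B,B'),\\
\|I(\rho_B)-I(\rho_{B'})\|_2&\le \sqrt n\,A\,C_\infty W_1(B,B').
\end{aligned}$$

**Proof.** By Theorem 1, the two images differ at a pixel $p$ by at most $\operatorname{area}(p)\,C_\infty W_1(B,B')$. Take the maximum, the sum, and the Euclidean norm of these $n$ bounds. ∎

**Remark 1.** Adams et al. state Theorems 1 and 2 with $\sqrt{10}$ in place of $\sqrt5$. The additional $\sqrt2$ comes from a change of norm that (1) makes unnecessary.

### 5.2 Gaussian distributions

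The $L^1$ distance between two functions is the volume between their graphs. We measure that volume horizontally.

**Lemma 2.** *For all $u,v\in\mathbb R^2$,*
$$\|g_u-g_v\|_1\le\sqrt{\frac2\pi}\,\frac{\|u-v\|_2}{\sigma}.$$

**Proof.** We may assume $r=\|u-v\|_2>0$. Let $S_u=\{(z,t):0<t<g_u(z)\}$ be the solid under the graph of $g_u$. Then $S_v$ is $S_u$ translated horizontally by $v-u$, and $\|g_u-g_v\|_1$ is the volume of the symmetric difference $S_u\triangle S_v$.

Consider the horizontal lines parallel to $v-u$. Project $S_u$ along them onto a perpendicular plane, and call the result its *shadow*. A line that misses the shadow misses both solids. Any other line meets $S_u$ in an interval, because the horizontal slices of $S_u$ are disks. It meets $S_v$ in the same interval shifted by $r$, and hence meets $S_u\triangle S_v$ in length at most $2r$. By Cavalieri's principle (Fubini's theorem),
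$$\|g_u-g_v\|_1\le 2r\cdot\operatorname{area}(\text{shadow}). \tag{3}$$

The disks are centered above $u$, so the shadow is the region under the central profile $y\mapsto\frac1{2\pi\sigma^2}e^{-y^2/2\sigma^2}$. This profile is $\frac1{\sigma\sqrt{2\pi}}$ times a one-dimensional normal density. The shadow therefore has area $\frac1{\sigma\sqrt{2\pi}}$, and (3) is the claimed inequality. ∎

**Theorem 3.** *Let the distribution be Gaussian, and put*
$$C_1=\sqrt5\,|\nabla f|+\sqrt{\frac{10}{\pi}}\,\frac{\|f\|_\infty}{\sigma}.$$
*Then any two PDs satisfy $\|\rho_B-\rho_{B'}\|_1\le C_1W_1(B,B')$.*

**Proof.** By Lemma 2, we may apply Lemma 1 with $q=1$, $\|\phi\|_1=1$, and $K=\sqrt{2/\pi}\,/\sigma$. ∎

**Theorem 4.** *In the setting of Theorem 3, for every grid and every $1\le q\le\infty$,*
$$\|I(\rho_B)-I(\rho_{B'})\|_q\le C_1W_1(B,B').$$

**Proof.** The 1-norm is the largest of these norms on $\mathbb R^n$, and the pixels do not overlap. The left side is thus at most $\sum_p\int_p|\rho_B-\rho_{B'}|\le\|\rho_B-\rho_{B'}\|_1$, and Theorem 3 applies. ∎

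This completes the proof of all four theorems.

**Remark 2.** The weighted estimate that Adams et al. derive from error functions (their Lemma 3) is recovered too. Label the points so that $f(v)\le f(u)$. Then (2) and Lemma 2 give
$$\|f(u)g_u-f(v)g_v\|_1\le\left(|\nabla f|+\sqrt{\frac2\pi}\,\frac{\min\{f(u),f(v)\}}{\sigma}\right)\|u-v\|_2.$$

## 6 Examples

### 6.1 Other distributions

Call $\phi$ *unimodal* if $\{\phi>t\}$ is convex for every $t>0$. The supremum of the areas of its shadows is
$$s(\phi)=\sup_{\|e\|_2=1}\int_{\mathbb R}\ \sup_{x\in\mathbb R}\phi(xe+ye^\perp)\,dy,$$
where $e^\perp$ is a unit vector perpendicular to $e$. The integrand is measurable because its strict superlevel sets are intervals.

**Theorem 5.** *If $\phi$ is unimodal and $s(\phi)<\infty$, then Theorems 3 and 4 hold for $\phi$ with*
$$C_1=\sqrt5\,\bigl(|\nabla f|+2s(\phi)\|f\|_\infty\bigr).$$

**Proof.** The proof of (3) used only that each horizontal line meets the solid in a possibly empty interval, which is true whenever the slices are convex. So Lemma 1 applies with $q=1$ and $K=2s(\phi)$. The proof of Theorem 4 is unchanged. ∎

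When $\phi$ is a nonincreasing function of $\|z\|_2$, the number $s(\phi)$ is the area under its central profile. Table 1 gives three cases.

**Table 1.** Shadows of three distributions.

| Distribution | Height at center | Shadow | $s(\phi)$ |
|---|---|---|---|
| Gaussian, variance $\sigma^2$ | $1/(2\pi\sigma^2)$ | region under a bell curve | $1/(\sigma\sqrt{2\pi})$ |
| Uniform on a disk of radius $R$ | $1/(\pi R^2)$ | rectangle with base $2R$ | $2/(\pi R)$ |
| Epanechnikov, radius $R$ | $2/(\pi R^2)$ | parabolic segment with base $2R$ | $8/(3\pi R)$ |

The last two densities are not differentiable, so the original theorems do not cover them. The disk was used, without a weighting function, by Chung et al. (2009).

### 6.2 Sharpness of the coefficients

Suppose that $\alpha,\beta\ge0$ are constants such that Gaussian surfaces satisfy
$$\|\rho_B-\rho_{B'}\|_1\le\left(\alpha|\nabla f|+\beta\,\frac{\|f\|_\infty}{\sigma}\right)W_1(B,B') \tag{4}$$
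for all $f$, $\sigma$, $B$, and $B'$. We show that $\alpha\ge\sqrt5$ and $\beta\ge\sqrt{10/\pi}$. This does not rule out better bounds of another form, or for a particular $f$.

For $b,\varepsilon>0$, let $B$ and $B'$ have the single off-diagonal points $(\varepsilon,b+\varepsilon)$ and $(0,b+2\varepsilon)$. Then $W_1(B,B')\le\varepsilon$. The transformed points $u=(\varepsilon,b)$ and $v=(0,b+2\varepsilon)$ are at distance $r=\sqrt5\,\varepsilon$.

**Rescaling only.** Take $b=\varepsilon=1$ and $f(z)=\max\{0,\sqrt5-\|z-v\|_2\}$, which vanishes on the horizontal axis. Here $f(u)=0$, $f(v)=\|f\|_\infty=\sqrt5$, and $|\nabla f|=1$. So (4) gives $\sqrt5\le\alpha+\sqrt5\,\beta/\sigma$. Letting $\sigma\to\infty$ yields $\alpha\ge\sqrt5$.

**Sliding only.** Take $\sigma=1$ and $f(x,y)=\min\{1,\max\{0,y/b\}\}$. Now $f(u)=f(v)=1$, so (4) gives $\|g_u-g_v\|_1\le(\alpha/b+\beta)\varepsilon$. The left side does not depend on $b$, and is therefore at most $\beta\varepsilon$.

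In the proof of Lemma 2, a line meeting $S_u$ in an interval of length $\ell>0$ contributes exactly $2\min\{r,\ell\}$. Hence
$$\frac{\beta}{\sqrt5}\ \ge\ \frac{\|g_u-g_v\|_1}{r}=\int_{\text{shadow}}2\min\{1,\ell/r\}.$$
In coordinates centered at $u$, neither the shadow nor $\ell$ depends on $\varepsilon$. As $\varepsilon\to0$, the integral increases to twice the area of the shadow, which is $\sqrt{2/\pi}$. Thus $\beta\ge\sqrt{10/\pi}$.

## 7 Conclusion

Once a change of weight is separated from a change of position, the stability of PIs reduces to a fact about translating an interval. Each part of the constant has its own source: $\sqrt5$ comes from the change of coordinates, $|\nabla f|$ from rescaling, and $\sqrt{2/\pi}\,/\sigma$ is twice the area of the Gaussian's shadow. Any other unimodal distribution with shadows of bounded area may be used in its place, and the resulting bound is still independent of the resolution.
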